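# The worst starting point for the self-dual simplex algorithm in Smale's model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the self-dual simplex algorithm on a linear program with $m$ constraints, $n$ variables and independent standard normal coefficients. Megiddo proved that, from the starting point $(1,\dots,1)$, the average number of steps is bounded by a function of $m$ alone. We determine how far this extends to other positive starting points, chosen independently of the data. For $n\ge m\ge2$, the supremum of the average over all such points is of exact order $m^2\sqrt{1+\ln(n/m)}$. For fixed $m\ge 2$, the supremum over points whose coordinates differ by a factor of at most $R$ is of exact order $\min(R,\sqrt{\ln n})$. Lowering a single coordinate of $(1,\dots,1)$ to $1/\sqrt{\ln n}$ already makes the average unbounded in $n$.

*Key words:* Self-dual simplex algorithm, starting point, average number of steps, lower bounds.

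## 1. Introduction

Dantzig's self-dual algorithm [6] has one free parameter, a positive vector $d\in R^{m+n}$ called the starting point. Let $\rho_d(m,n)$ be its average number of steps in Smale's model [10], where all coefficients may be taken to be independent standard normal variates. Throughout, $m\le n$, and $d$ may depend on $m$ and $n$ but not on the coefficients.

For $e=(1,\dots,1)$ and fixed $m$, Smale bounded $\rho_e(m,n)$ by a power of $\ln n$. Megiddo [9] removed the dependence on $n$, proving $\rho_e(m,n)\le C(m)$ with a super-exponential $C(m)$. For lexicographic starting points, Adler and Megiddo [2], Todd [11], and Adler, Karp and Shamir [1] obtained $O(m^2)$, and a quadratic lower bound was given in [2]. The larger dimension thus disappears both when the coordinates of $d$ are equal and when they are as unequal as possible. One might expect it to disappear for every $d$.

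We show that it does not, and we find the worst case in both dimensions. For all $n\ge m\ge2$,
$$c_1m^2\sqrt{1+\ln(n/m)}\ \le\ \sup_{d>0}\rho_d(m,n)\ \le\ c_2m^2\sqrt{1+\ln(n/m)},$$
where $c_1,c_2$ are positive absolute constants (Theorems 4.4 and 5.1). In particular, the average is polynomial in $m$ and $n$ for every starting point, including $e$, the case asked about at the end of [9].

We also locate the limit of Megiddo's theorem. For fixed $m\ge2$, the supremum over starting points with $\max d_i/\min d_i\le R$ is of order $\min(R,\sqrt{\ln n})$ (Theorem 6.3). So the theorem extends to this class of starting points if and only if $R$ stays bounded as $n$ grows.

The closest earlier lower bounds are that of [2], which does not grow with $n$, and Borgwardt's [4]. He showed that a two-dimensional shadow of an $m$-dimensional polyhedron with $n$ Gaussian constraints and unit right-hand side has $\Theta(m^{3/2}\sqrt{\ln n})$ vertices on average, for $n$ sufficiently large in terms of $m$. Our example in Section 5 combines this effect with the geometric weights of [2]. The upper bounds of smoothed analysis [3, 5] concern specially designed algorithms and do not cover the self-dual algorithm with an arbitrary starting point. A survey is given in [5].

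Both our upper and our lower bounds come from an exact formula in which the choice of rows and the choice of columns of a basis are governed by two independent normal vectors. This is reminiscent of Gordon's comparison inequality [8], but here it is an identity. The derivation uses a change of variables of Kac–Rice type, Megiddo's substitution $\lambda/\sqrt{1+\|y\|^2}$ applied to both the primal and the dual, and a product formula for parabolic cylinder functions [7, 12].

## 2. Preliminaries

Write $d=(p,q)$ with $p\in R^m$ and $q\in R^n$. The algorithm follows the optimal basis of
$$\text{Maximize }(c-\lambda q)^{\mathrm T}x\quad\text{subject to}\quad Ax\le b+\lambda p,\quad x\ge0,$$
as $\lambda$ decreases from infinity, until $\lambda=0$ or the optimum ceases to exist.

A complementary basis of *size* $k$ is given by $k$ rows $I$ and $k$ columns $J$. With $B=A_{IJ}$, its basic variables are
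$$x=B^{-1}(b_I+\lambda p_I),\qquad y=B^{-\mathrm T}(c_J-\lambda q_J),$$
the primal slacks of the rows outside $I$, and the dual slacks of the columns outside $J$.

As in [9, 10], we count feasible artificial bases. Thus a *step* is a basis together with a value $\lambda>0$ at which all its basic variables are nonnegative and one of them vanishes. Dividing row $i$ by $p_i$ and column $j$ by $q_j$ turns $d$ into $e$, so this description applies to every $d$.

Following [9], a step is of type 1, 2, 3 or 4 according as the vanishing variable is a dual slack, a primal slack, some $y_i$, or some $x_j$. Let $\rho_\nu(k)$ be the expected number of steps of type $\nu$ and size $k$. Passing to the dual problem interchanges types 1 and 2, and types 3 and 4. We call the resulting version of a formula its *mirror image*, and we mark mirrored quantities by a prime.

Almost surely there is at most one step of size 0. A step of size 1 and type 4 has $x=0$, so $\lambda$ and $I=\{i\}$ are determined by $\min_l(b_l+\lambda p_l)=0$. Moreover, $y_i$ must be an endpoint of its interval of feasibility. Hence there are at most two such steps, and likewise for type 3. We disregard these five steps in the upper bounds.

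We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, which is absolute unless stated otherwise. We write $f\asymp g$ if also $g\lesssim f$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For integers $h\ge1$ and $\sigma\ge0$, put
$$\psi_h(\sigma)=\int_0^\infty a^{h-1}\exp(-a^2/2-\sigma a)\,da,\qquad \beta_h=\psi_{h+1}/\psi_h .$$
Integration by parts gives $\beta_h(\beta_{h+1}+\sigma)=h$, and the Cauchy–Schwarz inequality gives $\beta_h\le\beta_{h+1}$. Hence
$$\frac{h}{\sqrt{h+1}+\sigma}\le\beta_h(\sigma)\le\min\Big(\sqrt h,\frac h\sigma\Big).\tag{2.1}$$
In particular, $H(a)=\phi(a)/\Phi(-a)=a+\beta_1(a)$ satisfies $a\le H(a)\le1+a$ and $H(a)\asymp1+a$ for $a\ge0$.

For $0<r<1$ and $\sigma,\tau>0$, let
$$\kappa=\sqrt{1-r^2},\qquad F(r)=\frac1\kappa\exp\Big\{-\frac{r^2\sigma^2+r^2\tau^2+2r\sigma\tau}{2\kappa^2}\Big\}.$$
We shall use the product formula
$$\psi_h(\sigma)\psi_h(\tau)=(h-1)!\int_0^1r^{h-1}F(r)\,dr.\tag{2.2}$$
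This is [12, equation (2.1)] (see also [7]), since the parabolic cylinder function of order $-h$ equals $\exp(-\sigma^2/4)\psi_h(\sigma)/(h-1)!$. Let $\mu_h$ be the probability distribution on $(0,1)$ with density proportional to $r^{h-1}F(r)$.

**Proposition 2.1.** *Let $r$ have distribution $\mu_h$, where $h\in\{k-1,k\}$ and $h\ge1$. Put $\bar\sigma=\max(\sigma,\tau)$ and $G=\min(k,\sqrt k\,\bar\sigma)$. Then*
$$\mathscr E\frac{r^2\sigma^2}{\kappa^2}\le\min(k,\sqrt k\,\sigma),\qquad \mathscr E\frac1{k\kappa^2}\le\frac2G,\qquad \mathscr E\sqrt{\frac{1+k\kappa^2}{r}}\lesssim\sqrt{1+\sqrt k\,\bar\sigma+\bar\sigma^2}.$$
*The first inequality also holds with $\tau$ in place of $\sigma$.*

**Proof.** Logarithmic differentiation of (2.2) in $\sigma$ gives $\mathscr E[(r^2\sigma+r\tau)/\kappa^2]=\beta_h(\sigma)$. With (2.1), this proves the first inequality. It follows that $\mathscr E\kappa^{-2}\le1+G/\bar\sigma^2\le2k/G$, which is the second.

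If $h\ge2$, then (2.1) and (2.2) give
$$\mathscr E\frac1r=\frac{h-1}{\beta_{h-1}(\sigma)\beta_{h-1}(\tau)}\le\frac{(\sqrt h+\bar\sigma)^2}{h-1}.$$
The third inequality follows because $(1+k\kappa^2)/r\le1+(2k+1)(1/r-1)$. If $h=1$, then $k\le2$, and $F$ varies by a bounded factor on $(0,r_0]$, where $r_0=1/(2+\bar\sigma^2)$. Thus $\mathscr Er^{-1/2}\lesssim r_0^{-1/2}$, as required. ∎

## 3. An exact formula for $\rho_\nu(k)$

Let $g\in R^m$ be a standard normal vector. For $s>0$, let $I_s=\{i:g_i>sp_i\}$ and
$$\pi_s(I)=\Pr(I_s=I)=\prod_{i\in I}\Phi(-sp_i)\prod_{i\notin I}\Phi(sp_i).$$
Given $I_s=I$, the *excesses* $\delta_i=g_i-sp_i$ $(i\in I)$ are independent. Define $\pi'_t(J)$ and $\delta'_j$ in the same way, from an independent normal $n$-vector and the thresholds $tq_j$.

For $s,t>0$ and $|I|=|J|=k\ge1$, consider the following experiment.

1. Draw the excesses, and let $\hat y=\delta/\|\delta\|$ and $\hat x=\delta'/\|\delta'\|$. Put
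$$\sigma=sp_I^{\mathrm T}\hat y,\qquad\tau=tq_J^{\mathrm T}\hat x,\qquad z=sp_I-\sigma\hat y,\qquad\zeta=tq_J-\tau\hat x .$$

2. Draw $r$ from $\mu_k$, and let $\lambda>\max(s,t)$ solve $r^2=(1-s^2/\lambda^2)(1-t^2/\lambda^2)$. Put
$$u=\frac s\lambda,\quad v=\frac t\lambda,\quad\xi=\sqrt{1-u^2},\quad\eta=\sqrt{1-v^2},\quad\Delta=u^2\eta^2+v^2\xi^2 .$$
Thus $r=\xi\eta$.

3. Take orthonormal bases of $R^I$ and $R^J$ beginning with $\hat y$ and $\hat x$, and regard $z,\zeta$ as $(k-1)$-vectors. In these bases draw
$$B=\begin{bmatrix}\alpha&(-\eta\zeta+v\gamma')^{\mathrm T}\\ \xi z+u\gamma&C\end{bmatrix}.$$
Here $\alpha,\gamma,\gamma',C$ are independent, the last three are standard normal, and $\alpha$ is normal with variance $u^2v^2/\kappa^2$ and mean $\bar\alpha$ given by
$$\bar\alpha=\frac{v^2\xi\sigma-u^2\eta\tau}{\kappa^2},\qquad\text{so that}\qquad\bar\alpha-\xi\sigma=-\frac{u^2\eta(\tau+r\sigma)}{\kappa^2}.\tag{3.1}$$

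Let $D=\det B$. Let $D_l$ be the determinant obtained when column $l$ is replaced by $sp_I=(\sigma,z)$, and let $D_*=(u^2D_1^2+\sum_{l\ge2}D_l^2)^{1/2}$. Let $Z$ be a further independent standard normal variate.

We write $\mathscr E$ for expectation in this experiment and $\mathscr E_B$ for expectation given stages 1 and 2. For $k\ge2$ and $j\in J$, we write $\mathscr E_j$ for the variant with three changes: $\delta'_j$ is replaced by 0, $r$ is drawn from $\mu_{k-1}$, and the second basis vector of $R^J$ is the $j$th unit vector. Finally, abbreviate
$$\mathcal I_k[f]=\sum_{|I|=|J|=k}\int_0^\infty\!\!\int_0^\infty\pi_s(I)\pi'_t(J)\,f(s,t,I,J)\,\frac{ds}s\frac{dt}t .$$

**Proposition 3.1.** *For $k\ge1$,*
$$\rho_2(k)=\mathcal I_k\bigg[\sum_{i\notin I}\frac{\phi(sp_i)}{\Phi(sp_i)}\;\mathscr E\,\frac{|D|\,\big|sp_i(D-\xi D_1)-ZD_*\big|}{(k-1)!\,\Delta}\bigg].\tag{3.2}$$
*For $k\ge2$,*
$$\rho_4(k)=\mathcal I_k\bigg[\sum_{j\in J}H(tq_j)\;\mathscr E_j\,\frac{(\beta_k(\sigma)+\sigma)\,\eta\,|DD_2|}{(k-1)!\,\Delta}\bigg].\tag{3.3}$$
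*The mirror images give $\rho_1(k)$ and $\rho_3(k)$.*

**Proof.** Fix $I$ and $J$. Given $\lambda,x,y$, define
$$u=(1+\|x\|^2)^{-1/2},\quad v=(1+\|y\|^2)^{-1/2},\quad s=\lambda u,\quad t=\lambda v,\quad\hat x=\frac x{\|x\|},\quad\hat y=\frac y{\|y\|}.$$
Define the other symbols as above, with $r=\xi\eta$, and let $\dot x=B^{-1}p_I$.

For a step with $x_j=0$, substitute $b_I=Bx-\lambda p_I$ and $c_J=B^{\mathrm T}y+\lambda q_J$. The new variables are $\lambda$, $y$ and the other coordinates of $x$, and the Jacobian is $D^2|\dot x_j|$. For a step in which the slack of row $i$ vanishes, keep all of $x$ and substitute also $b_i=A_{iJ}x-\lambda p_i$. The Jacobian is then $D^2|p_i-A_{iJ}\dot x|$. In both cases the remaining slacks are nonnegative independently, with probability $\Phi(sp_l)$ for row $l$ and $\Phi(tq_l)$ for column $l$.

In the second case, integrate over $A_{iJ}$ with the weight $\phi(A_{iJ}x-\lambda p_i)$. The total weight is $u\phi(sp_i)$. After normalization, $A_{iJ}$ is normal with mean $\xi sp_i\hat x$, variance $u^2$ along $\hat x$, and variance 1 in the orthogonal directions. By Cramer's rule, $s\dot x$ has coordinates $D_l/D$ in the rotated basis. So the integrated Jacobian, multiplied by $\lambda$, is
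$$\phi(sp_i)\,|D|\;\mathscr E_Z\big|sp_i(D-\xi D_1)-ZD_*\big| .$$

Next consider the joint density of $(B,b_I,c_J)$ after the substitution, as a function of $B$. Completing squares in the rotated bases shows that it is proportional to the density of stage 3. Its integral over $B$ is the density at $(\lambda p_I,\lambda q_J)$ of the normal vector $(Bx-b_I,\ c_J-B^{\mathrm T}y)$. The two halves of this vector, multiplied by $u$ and $v$, are standard normal with cross-covariance $-r\hat y\hat x^{\mathrm T}$. The integral is therefore
$$u^kv^kF(r)\prod_{i\in I}\phi(sp_i)\prod_{j\in J}\phi(tq_j).$$

In polar coordinates, $u^k\,dx=\xi^{k-2}\,d\hat x\,du/u$. For fixed $s$ and $t$ we have $r\,dr=\Delta\,d\lambda/\lambda$. Hence
$$u^kv^k\,dx\,dy\,\frac{d\lambda}\lambda=\frac{r^{k-1}}\Delta\,dr\,d\hat x\,d\hat y\,\frac{ds}s\frac{dt}t .$$
By (2.2), $r^{k-1}F\,dr=\psi_k(\sigma)\psi_k(\tau)\,d\mu_k/(k-1)!$. The density of $\hat y$ in stage 1 is $\psi_k(\sigma)\prod_{i\in I}H(sp_i)$, and similarly for $\hat x$. Collecting the factors gives (3.2).

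When $x_j=0$, the polar coordinates for $x$ have one factor $\|x\|$ fewer, and
$$\lambda|\dot x_j|/\|x\|=(\eta/r)\,|D_2/D|.$$
We therefore apply (2.2) with $h=k-1$. The factor $\psi_{k-1}(\tau)$ gives the distribution of $\hat x$ under $\mathscr E_j$. Since $(k-1)\psi_{k-1}(\sigma)=(\beta_k(\sigma)+\sigma)\psi_k(\sigma)$, we obtain (3.3). ∎

To evaluate the determinants, put
$$P=(k-1)u^2+\xi^2\|z\|^2,\qquad Q=(k-1)v^2+\eta^2\|\zeta\|^2,\qquad S=\mathscr E_B(\alpha-\xi\sigma)^2+u^2Q .$$
Terms with denominator $k-1$ are to be omitted when $k=1$.

**Proposition 3.2.** *We have*
$$\frac{\mathscr E_BD^2}{(k-1)!}=\mathscr E_B\alpha^2+\frac{PQ}{k-1},\qquad\frac{\mathscr E_B(D-\xi D_1)^2}{(k-1)!}=S,\qquad\frac{\mathscr E_BD_1^2}{(k-1)!}=\sigma^2+\frac{\|z\|^2Q}{k-1},$$
*and, for $l\ge2$,*
$$\frac{(\bar\alpha-\xi\sigma)^2\|z\|^2}{k-1}\le\frac{\mathscr E_BD_l^2}{(k-1)!}\le\frac{\|z\|^2S}{k-1}+\sigma^2u^2 .$$

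**Proof.** The variates $\det C$ and the cofactors of $C$ are mutually orthogonal, with second moments $(k-1)!$ and $(k-2)!$ respectively. Expansion along the first row and column gives the three equalities.

In $D_l$, subtract $\xi$ times column $l$ from column 1, which becomes $(\alpha-\xi\sigma,u\gamma)$. Now expand along the first row. The terms are orthogonal, since their minors involve different sets of standard normal columns. Their second moments are $(k-2)!\,\|z\|^2\mathscr E_B(\alpha-\xi\sigma)^2$, $(k-1)!\,\sigma^2u^2$ and, for $l'\ne1,l$, $(k-2)!\,u^2\|z\|^2\mathscr E_BB_{1l'}^2$. Both inequalities follow. ∎

**Proposition 3.3.** *For $k\ge2$,*
$$\mathscr E_B|DD_2|\gtrsim\frac{(k-1)!}{\sqrt k}\,|\bar\alpha|\,|\bar\alpha-\xi\sigma|\,\|z\| .$$
*For $k=2$, moreover, $\mathscr E_B|DD_2|\gtrsim(\mathscr E_BD^2\,\mathscr E_BD_2^2)^{1/2}$.*

**Proof.** If $f_1,f_2$ are polynomials of degree at most 3 in seven standard normal variates, then
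$$\mathscr E|f_1f_2|\gtrsim(\mathscr Ef_1^2\,\mathscr Ef_2^2)^{1/2}.$$
Indeed, the left side is positive and continuous on a product of two finite-dimensional unit spheres. Together with Proposition 3.2, this settles $k=2$.

For $k\ge3$, condition on $B_{12},\dots,B_{1k}$. Apply an orthogonal transformation to columns $3,\dots,k$ so that columns $4,\dots,k$ have top entry zero. This preserves the distribution of $C$. Condition on those $k-3$ columns. Let $\mathcal V$ be the volume they span and $\Pi$ the plane orthogonal to them in $R^{k-1}$.

Then $|D|=\mathcal V|f_1|$ and $|D_2|=\mathcal V|f_2|$, where $f_1,f_2$ are the $3\times3$ determinants obtained by projecting the lower parts of the first three columns onto $\Pi$. These are polynomials of the kind just considered. Expansion along the first row gives $\mathscr Ef_1^2\ge\bar\alpha^2$ and $\mathscr Ef_2^2\ge(\bar\alpha-\xi\sigma)^2\|z_\Pi\|^2$, where $z_\Pi$ is the projection of $z$.

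Finally, $\Pi$ is uniformly distributed and independent of $\mathcal V$. We have $\mathscr E\mathcal V^2=(k-1)!/2$ and $\mathscr E\|z_\Pi\|\gtrsim\|z\|/\sqrt k$, and the claim follows. ∎

## 4. An estimation for an arbitrary starting point

The following quantities depend on $s$ and $I$ only:
$$N=\sum_{i=1}^m\Phi(-sp_i),\qquad W=\sum_{i\in I}sp_iH(sp_i),\qquad M=\sum_{i\notin I}sp_i\frac{\phi(sp_i)}{\Phi(sp_i)},$$
$$w=W+\sqrt W+M,\qquad\Lambda=\sqrt{\Big(1+\frac Nk\Big)\Big(1+\frac{N+W+M}k\Big)} .$$
Note that $\sigma^2+\|z\|^2=\|sp_I\|^2\le W$ and $\sum_{i\in I}sp_i\lesssim W$. Put
$$U=W+\min(M,M^2)+\sqrt k\,\sigma,$$
let $V$ be the mirror image of $U$, and define
$$\mathcal A=\frac{\mathscr E_BD^2}{(k-1)!\,\Delta},\qquad\mathcal B=\frac{US+k\sigma^2u^2}\Delta .$$
Let $\Xi=\Xi(s,t,I,J)$ be the largest of $\mathscr E\sqrt{\mathcal{AB}}$, the numbers $\mathscr E_j\sqrt{\mathcal{AB}}$, and their mirror images.

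**Proposition 4.1.** *The integrands in (3.2), (3.3) and their mirror images are $\lesssim k\Lambda\Lambda'\,\Xi$.*

**Proof.** Let $K=\sum_{i\notin I}\phi(sp_i)/\Phi(sp_i)$. By Proposition 3.2 and the Cauchy–Schwarz inequality, the integrand of (3.2) is at most
$$\mathscr E\big[\sqrt{\mathcal A}\,\big(M\sqrt{S/\Delta}+K\sqrt{2\mathcal B}\big)\big]\lesssim(1+\sqrt M+K)\,\Xi,$$
since $M\le(1+\sqrt M)\sqrt U$. We have $\phi(a)/\Phi(a)\le2(1+a)\Phi(-a)$. So the terms of $K$ with $sp_i\le1$ sum to at most $4N$, and by Cauchy–Schwarz the others sum to at most $2\sqrt{NM}$. Thus $1+\sqrt M+K\lesssim k\Lambda$.

Similarly, the integrand of (3.3) is at most
$$(k+\sqrt{kW'})\,\frac{\sqrt k+\sqrt W}{\sqrt{k-1}}\;\Xi\lesssim k\Lambda\Lambda'\,\Xi.\qquad∎$$

Let $\chi=\min(s/t,t/s)$ and $\omega=\chi/\sqrt{1-\chi^2}$. For each fixed $s$ we have $\int_0^\infty\omega\,dt/t=\pi$, and symmetrically for fixed $t$.

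**Proposition 4.2.** $\ \Xi\lesssim ww'+\sqrt k\,\omega\,(w+w')$.

**Proof.** The bound is symmetric, so it suffices to treat $\mathscr E$ and $\mathscr E_j$. We bound $\mathcal A$ and $\mathcal B$ pointwise, then average over $r$, and then over $\hat x$ and $\hat y$.

*Pointwise bounds.* Let $\theta=\min(1,s^2/t^2)$ and $\theta'=\min(1,t^2/s^2)$, so that $\theta\theta'=\chi^2$. We have $u/v=s/t$, $\ u,v\le\kappa$, $\ \kappa^2=\Delta+u^2v^2$ and $\Delta\ge2uvr$. It follows that
$$\Delta\ge\tfrac12r\kappa^2,\qquad\Delta\ge|u^2-v^2|,\qquad u^2\eta^2\le\theta\Delta,\qquad v^2\xi^2\le\theta'\Delta .\tag{4.1}$$
Hence $\Theta=(k+\kappa^{-2})u^2v^2/\Delta$ satisfies
$$\Theta\le2(1+k\kappa^2)/r\qquad\text{and}\qquad\Theta\le2k\omega^2.\tag{4.2}$$
Multiplying out $PQ$ and using (3.1) and (4.1), we get $\mathcal A\le\Theta+\mathcal A_0+\Gamma$, where
$$\mathcal A_0=\theta'\Big(\|z\|^2+\frac{\sigma^2}{\kappa^2}\Big)+\theta\Big(\|\zeta\|^2+\frac{\tau^2}{\kappa^2}\Big),\qquad\Gamma=\frac{r^2\|z\|^2\|\zeta\|^2}{(k-1)\Delta}\le\frac{4r\|z\|^2\|\zeta\|^2}{k\kappa^2}.$$
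Let $G$ be as in Proposition 2.1. Using also $u^2=u^2\eta^2+u^2v^2$ and $k\sigma^2\le UG$, we get $\mathcal B\lesssim U(\Theta+\mathcal B_0)$, where
$$\mathcal B_0=\theta\Big(\|\zeta\|^2+\frac{\tau^2+r^2\sigma^2}{\kappa^2}+G\Big).$$

*Averaging over $r$.* Write $\mathscr E_r$ for this average and put $\Omega=1+U+V$. Proposition 2.1 and (4.2) give
$$\mathscr E_r\mathcal A_0\le\theta'U+\theta V,\qquad\mathscr E_r\mathcal B_0\le\theta(V+2G),\tag{4.3}$$
$$\mathscr E_r\sqrt\Theta\lesssim\sqrt\Omega,\qquad\mathscr E_r\Gamma\lesssim\|z\|^2V/G,\qquad\mathscr E_r[\Gamma\Theta]\lesssim\|z\|^2V(1+1/G).$$
Since $G\le\min(k,U+V)$, the six products in $(\Theta+\mathcal A_0+\Gamma)(\Theta+\mathcal B_0)$ are bounded as follows:
$$\begin{aligned}
\mathscr E_r\big[\Theta+\sqrt{\Theta\mathcal A_0}+\sqrt{\Theta\mathcal B_0}\big]&\lesssim\omega\sqrt{k\Omega},\\
\mathscr E_r\sqrt{\mathcal A_0\mathcal B_0}&\lesssim\omega\sqrt{k\Omega}+\sqrt{V\Omega},\\
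\mathscr E_r\big[\sqrt{\Gamma\Theta}+\sqrt{\Gamma\mathcal B_0}\big]&\lesssim\|z\|\sqrt{V(1+V)/\min(1,G)}.
\end{aligned}$$
In the first line, one factor $\sqrt\Theta$ was replaced by $\sqrt{2k}\,\omega$. The other two lines use Cauchy–Schwarz.

Put $\Psi=\min(1,W)/\min(1,\sqrt k\,\sigma)$. Since $\|z\|^2\lesssim W\min(1,W)$, we have $\|z\|^2/\min(1,G)\lesssim U\Psi$. With the notation $\langle U\rangle=U+\sqrt U$, we conclude that
$$\mathscr E_r\sqrt{\mathcal{AB}}\lesssim\sqrt k\,\omega\,(\langle U\rangle+\langle V\rangle)+(1+\sqrt\Psi)\langle U\rangle\langle V\rangle.\tag{4.4}$$

*Averaging over the directions.* The density of $\hat y$ is a decreasing function of $\sigma$. So the mean of $\sigma$ is at most its mean under the uniform distribution on the positive part of the sphere, which is at most $\sum_{i\in I}sp_i/\sqrt k$. Thus $\mathscr E\langle U\rangle\lesssim w$. The same argument, in dimension $k$ or $k-1$, shows that the mean of $\langle V\rangle$ is $\lesssim w'$.

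The directions $\hat x$ and $\hat y$ are independent. Also $U$ increases with $\sigma$ while $\Psi$ decreases, so $\mathscr E[\sqrt\Psi\langle U\rangle]\le\mathscr E\sqrt\Psi\cdot\mathscr E\langle U\rangle$. By (4.4), it remains to prove $\mathscr E\sqrt\Psi\lesssim1$.

The variate $(1+sp_i)\delta_i$ has density at most 1, so its moment of order $-2/3$ is at most 3. Let $a=\sum_{i\in I}sp_i/(1+sp_i)$, and note that $a\gtrsim\min(1,W)$. By convexity, $\mathscr E(\sum sp_i\delta_i)^{-2/3}\le3a^{-2/3}$. Also $\mathscr E\delta_i^2=\beta_1(sp_i)\beta_2(sp_i)\le1$. Since $\sigma=\sum sp_i\delta_i/\|\delta\|$, Hölder's inequality gives
$$\mathscr E(\sqrt k\,\sigma)^{-1/2}\le\big(\mathscr E\|\delta\|^2/k\big)^{1/4}\big(3a^{-2/3}\big)^{3/4}\lesssim\min(1,W)^{-1/2}.$$
This implies $\mathscr E\sqrt\Psi\lesssim1$. ∎

The rows and the columns can now be treated separately. Put
$$L=\sqrt{1+\ln(m/k)},\qquad X=1+\frac Nk+\frac W{kL^2}.$$
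The terms of $M$ with $sp_i\le2L$ sum to $O(L^2N)$, and each of the other terms is $O(Lk/m)$. Hence $M\lesssim L^2(N+k)$, and
$$\Lambda\lesssim LX.\tag{4.5}$$

**Proposition 4.3.** *For $1\le k\le m$ and every integer $h\ge1$, with constants depending only on $h$,*
$$\sup_{s>0}\sum_{|I|=k}\pi_s(I)X^h\lesssim\frac1{\sqrt k},\qquad\sum_{|I|=k}\int_0^\infty\pi_s(I)\,wX^h\,\frac{ds}s\lesssim1 .$$
*The mirror images hold as well.*

**Proof.** Let $T$ be the sum of the $k$ largest $g_i^2$, divided by $kL^2$. Whenever $g_i\ge sp_i$ for all $i\in I$, we have $X\lesssim1+N/k+T$. Moreover,
$$\mathscr E\exp(kL^2T/4)\le\tbinom mk2^{k/2}\le\exp(2kL^2),\qquad\mathscr E\,2^{-|I_s|}\le\exp(-N/2).$$
Therefore, for $a\ge0$,
$$\Pr(T>8+a)\le\exp(-ka/4),\qquad\Pr(|I_s|\le k)\le2^k\exp(-N/2).\tag{4.6}$$

By (4.6), the first sum is $\lesssim(1+N/k)^h\Pr(|I_s|=k)+1/k$. If $N>4k$, apply (4.6) again. If $N<k/2$, apply Chebyshev's inequality. In the remaining case $N\asymp k$. The characteristic function of $|I_s|$ at $a$ has modulus at most $\exp(-N\sin^2(a/2))$, so Fourier inversion gives $\Pr(|I_s|=k)\lesssim N^{-1/2}$. This proves the first claim.

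For the second claim, let $s_1>s_2>\cdots$ be the ordered values of $g_i/p_i$, and let $I^*$ be the set of indices of the first $k$. On $s>0$, the measure $\pi_s(I)W\,ds/s$ is the joint distribution of $(s_k,I^*)$. Likewise, $\pi_s(I)M\,ds/s$ is that of $(s_{k+1},I^*)$, and it vanishes if $k=m$. Since $N$ decreases with $s$, (4.6) shows that each of these measures gives the set $\{N>a\}$ mass at most $2^k\exp(-a/2)$. Together with the tail bound for $T$, this proves the claim with $W+M$ in place of $w$.

For the remaining term, write $\sqrt W X^h=(W^{1/4})^{2/3}(WX^{3h})^{1/3}$. By Hölder's inequality, it suffices to show for each $I$ that
$$\int_0^\infty\pi_s(I)W^{1/4}\frac{ds}s\lesssim\int_0^\infty\pi_s(I)W\frac{ds}s .$$
Let $s_I=1/\sum_{i\in I}p_i$. For $s\ge s_I$ we have $W\gtrsim1$, and for $s\le s_I$ we have $W\le2s/s_I$. On $(0,2s_I]$ the product $\prod_{i\in I}\Phi(-sp_i)$ is $\asymp2^{-k}$, while the other factors of $\pi_s(I)$ increase with $s$. Hence the left integral over $(0,s_I]$ is bounded by a constant times the right integral over $[s_I,2s_I]$. ∎

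**Theorem 4.4.** *Let $1\le k\le m\le n$. For every positive starting point $d$, the expected number of steps of size $k$ is*
$$\lesssim k\sqrt{(1+\ln(m/k))(1+\ln(n/k))}.$$
*Consequently, $\rho_d(m,n)\lesssim m^2\sqrt{1+\ln(n/m)}$.*

**Proof.** By Propositions 4.1 and 4.2 and by (4.5), the expected number is
$$\lesssim kLL'\;\mathcal I_k\big[XX'\big(ww'+\sqrt k\,\omega(w+w')\big)\big].$$
The term containing $ww'$ factors into two integrals, each bounded by Proposition 4.3. In the term containing $\omega w$, first sum over $J$, which cancels $\sqrt k$. Then use $\int\omega\,dt/t=\pi$, and finally sum over $I$ and integrate over $s$. The term containing $\omega w'$ is symmetric. This proves the first claim.

The second follows from $L'\le L\sqrt{1+\ln(n/m)}$ and $\sum_{k\le m}k(1+\ln(m/k))\lesssim m^2$. ∎

## 5. A starting point that attains the bound

For $d=e$ and fixed $m$, the contribution of type 4 tends to zero as $n$ grows [9, Theorem 5.1]. For the following starting point, this type alone has the order of the upper bound.

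**Theorem 5.1.** *Let $n\ge m\ge2$, $q=(1,\dots,1)$ and $p_i=\varepsilon2^i$. If $\varepsilon>0$ is sufficiently small in terms of $m$ and $n$, then*
$$\rho_d(m,n)\ge\sum_{k=2}^m\rho_4(k)\gtrsim m^2\sqrt{1+\ln(n/m)} .$$

**Proof.** Define $t_0$ by $\Phi(-t_0)=0.4\,m/n$. Then $t_0\ge1/4$ and $t_0\gtrsim\sqrt{1+\ln(n/m)}$. In (3.3) we keep only the part where $t_0\le t\le s/10$ and $\sigma\le5$.

On this part, $v\le u/10$, $\ \eta\ge0.99$, $\ u^2\ge\kappa^2/2$ and $\tau\ge t\ge1/4$. So (3.1) gives $|\bar\alpha|\gtrsim\tau$ and $|\bar\alpha-\xi\sigma|\gtrsim\tau$. We also have $\Delta\le1$ and $\beta_k+\sigma=(k-1)/\beta_{k-1}\ge\sqrt{k-1}$. By Proposition 3.3, the expectation in (3.3) is
$$\gtrsim\mathscr E_j[\tau^2]\cdot\mathscr E\big[\|z\|\,\mathbf 1_{\sigma\le5}\big].$$

Consider the columns first. By Cauchy–Schwarz and (2.1),
$$\mathscr E_j[\tau^2]\ge t^2\,\frac{(\mathscr E_j\sum_l\delta'_l)^2}{\mathscr E_j\|\delta'\|^2}=(k-1)t^2\,\frac{\beta_1(t)}{\beta_2(t)}\gtrsim kt^2 .$$
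The function $\sum_{|J|=k}\pi'_t(J)\,kH(t)$ is the density of $t_k$, the $k$th largest of $n$ standard normal variates. Summing over $J$ and $j$ and integrating against $dt/t$ therefore gives a factor
$$\gtrsim k\,t_0\Pr(t_0\le t_k\le s/10).\tag{5.1}$$

Let $i_0=\lceil m/4\rceil$, so that $i_0+1\le m$. For $k\le i_0+1$, the probability $\Pr(t_k\ge t_0)$ is at least the probability that a binomial variate with $n$ trials and mean $0.4m$ reaches $i_0+1$. This is $\gtrsim1$. For large $m$ use Chebyshev's inequality. For bounded $m$, note that the value $i_0+1$ has probability at least $0.4^m\exp(-m)$. Hence, when $\varepsilon$ is small enough, (5.1) is $\gtrsim kt_0$ for all $s\ge1/p_{i_0}$ and $2\le k\le i_0+1$.

Now consider the rows. Fix $1\le i\le i_0$ and $s\in[1/p_i,2/p_i)$. The following events are independent, and each has probability $\gtrsim1$.

1. Row $i$ belongs to $I_s$, with excess in $[1,2]$.
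2. Row $i+1$ belongs to $I_s$, with excess in $(0,1]$.
3. No row after $i+1$ belongs to $I_s$. The thresholds of these rows are at least $4,8,16,\dots$.
4. At least $(i-1)/10$ of the first $i-1$ rows belong to $I_s$. Each of them does so with probability at least $\Phi(-1)>0.15$.

When all four occur, $k=|I_s|$ lies between $\max(2,i/10)$ and $i_0+1$, and $\sigma\le\|sp_I\|<5$. Furthermore, $\|z\|$ is at least the distance of $(sp_i,2sp_i)$ from the line spanned by $(\delta_i,\delta_{i+1})$. Since $\delta_{i+1}\le\delta_i$, this distance is at least $1/\sqrt2$.

The intervals $[1/p_i,2/p_i)$ are disjoint, and each has measure $\ln2$ under $ds/s$. Therefore
$$\sum_k\rho_4(k)\gtrsim\sum_{i\le i_0}i\,t_0\gtrsim m^2t_0.\qquad∎$$

## 6. Starting points with a bounded ratio

In this section $m\ge2$ is fixed, and all constants may depend on $m$. The *ratio* of $d$ is $\max d_i/\min d_i$.

**Proposition 6.1.** *If $d$ has ratio at most $R$, then $\rho_d(m,n)\lesssim R$.*

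**Proof.** Scale $d$ so that its coordinates lie in $[1,R]$, and put $Y=W'+M'$. Since $m$ is fixed,
$$s+s^2\lesssim W\lesssim X,\qquad\Lambda\lesssim X,\qquad\Lambda'\lesssim X'\sqrt{1+Y},\qquad Y\lesssim X'(tR+t^2R^2).$$
By Proposition 4.1, it suffices to show that $\mathcal I_k[\Lambda\Lambda'\Xi]\lesssim R$.

If $t\le2s$ or $Y\le1$, these inequalities give $\Lambda\Lambda'\lesssim R(XX')^2$. As in the proof of Theorem 4.4, Propositions 4.2 and 4.3 show that this region contributes $O(R)$.

Suppose now that $t>2s$ and $Y>1$. We use the notation of Proposition 4.2. Here $\theta=s^2/t^2$, $\ U\lesssim\min(X,w^2)$ and $V\lesssim Y$. By (4.2),
$$\Theta\lesssim\theta\le\theta Y\lesssim X'R^2(s+s^2)\lesssim X'R^2W .$$
By (4.1), $\Delta\gtrsim\kappa^2$. Since $\tau\ge t$ and $\|\zeta\|\lesssim tR$, Proposition 2.1 gives
$$\mathscr E_r\Gamma\lesssim\|z\|^2\|\zeta\|^2/\tau^2\lesssim R^2W.$$
With (4.3) we obtain $\mathscr E_r\mathcal A\lesssim X'R^2w^2$. Also by (4.3), both $\mathscr E_r\mathcal B$ and its mirror image are $\lesssim(1+U)(1+V)\lesssim XY$.

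Note that $\mathcal A$ is its own mirror image. Hence $\Xi\lesssim Rw\sqrt{XX'Y}$, and so $\Lambda\Lambda'\Xi\lesssim R(XX')^2ww'$. By Proposition 4.3, this region also contributes $O(R)$. ∎

For the converse, let $3\le R\le\sqrt{\ln n}$ and define $\ell$ by $\Phi(-\ell)=1/n$. Then $\sqrt{\ln n}\le\ell\le\sqrt{2\ln n}$. Put
$$n_1=\Big\lceil\frac1{20\,\Phi(-\ell/R)}\Big\rceil\le\frac n2 .$$

**Proposition 6.2.** *Let $3\le R\le\sqrt{\ln n}$. Let $q_j=1/R$ for $j\le n_1$, and let all other coordinates of $d$ equal 1. Then $\rho_d(m,n)\ge\rho_1(2)\gtrsim R$.*

**Proof.** Use the mirror image of (3.2) with $k=2$, $\ s\in[\frac12,1]$ and $t\in[\ell,\ell+1/\ell]$. For all real $a_1,a_2$ we have $\mathscr E|a_1-Za_2|\ge|a_2|\,\mathscr E|Z|$. So the integrand is $\gtrsim K'\,\mathscr E|DD'_2|$, where
$$K'=\sum_{j\notin J}\frac{\phi(tq_j)}{\Phi(tq_j)}\gtrsim n\phi(t)\gtrsim\ell .$$

In this region $u\le v/3$. Proposition 3.2, together with the mirror images of that proposition and of (3.1), gives
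$$\mathscr E_BD^2\ge r^2\|z\|^2\|\zeta\|^2,\qquad\mathscr E_B(D_2')^2\ge(v^2\xi\sigma/\kappa^2)^2\|\zeta\|^2\gtrsim\sigma^2\|\zeta\|^2 .$$
By (2.1) and (2.2), the mean of $r$ under $\mu_2$ is $\beta_2(\sigma)\beta_2(\tau)/2\gtrsim1/(1+\tau)$. By Proposition 3.3, the integrand is therefore
$$\gtrsim\ell\;\mathscr E\big[\sigma\|z\|\big]\;\mathscr E\frac{\|\zeta\|^2}{1+\tau}.$$
The first expectation, weighted by $\pi_s(I)$, summed over $I$ and integrated over $s$, gives a positive number depending only on $m$.

Divide the columns into the first $n_1$ and the rest. Throughout our range of $t$, the expected number of exceeded thresholds is $\asymp1$ in each group, because $H(a)\le1+a$. So the sets $J$ with one column from each group have total probability $\gtrsim1$.

For such a $J$, the bounds $a\le H(a)\le1+a$ show that, with probability $\gtrsim1$, the excess in the first group is at least $R/\ell$ and the excess in the second is at most $1/\ell$. In that event
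$$\tau\le2t/R,\qquad\|\zeta\|^2\ge t^2-\tau^2\ge t^2/2,$$
so the second expectation is $\gtrsim\ell R$. The range of $t$ has measure $\asymp\ell^{-2}$ under $dt/t$. Hence $\rho_1(2)\gtrsim\ell\cdot\ell R\cdot\ell^{-2}=R$. ∎

**Theorem 6.3.** *Fix $m\ge2$. For all $n\ge m$ and $R\ge1$, with constants depending only on $m$,*
$$\sup\{\rho_d(m,n):d\text{ has ratio at most }R\}\asymp\min(R,\sqrt{\ln n}).$$
*Moreover, if $q_1=1/\sqrt{\ln n}$ and all other coordinates of $d$ equal 1, then $\rho_d(m,n)\asymp\sqrt{\ln n}$.*

**Proof.** The upper bounds follow from Proposition 6.1 and Theorem 4.4. If $\min(R,\sqrt{\ln n})<3$, the lower bounds hold because a step of size 0 occurs with probability at least $1/2$. Otherwise apply Proposition 6.2 with $\min(R,\sqrt{\ln n})$ in place of $R$. When $R=\sqrt{\ln n}$, we have $\Phi(-\ell/R)\ge\Phi(-\sqrt2)>1/20$, so $n_1=1$. This gives the last statement. ∎

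## 7. Conclusion

In Smale's model, the absence of $n$ from the bound of [9] depends on the starting point. For fixed $m\ge2$, it survives every distortion of $e$ by a bounded factor, and it can fail as soon as the factor is allowed to grow. No starting point chosen independently of the data is worse than order $m^2\sqrt{1+\ln(n/m)}$, and this order is attained for all $n\ge m\ge2$.

Since changing $d$ is the same as scaling rows and columns, Theorem 6.3 also says something about the traditional algorithm. Keep the starting point $e$, and multiply one column of $A$, together with its cost, by $\sqrt{\ln n}$. This only changes the unit of one variable, so it affects neither feasibility nor boundedness. Yet for fixed $m\ge2$, the average number of steps rises from a bounded quantity to order $\sqrt{\ln n}$. This supports the argument in Section 6 of [9] that the high probability of unboundedness does not by itself explain the bounded average.
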